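# Regret Lower Bounds for Scheduling Multi-Stage Tasks That Arrive in a Known Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform serves $K$ tasks of $M$ types and maximizes total reward divided by total cost. Each type is an unknown episodic Markov decision process (MDP) with $H$ stages, $S$ states and $A\ge4$ actions. Xu et al. [2025] give regret $O(K^{3/4})$ for i.i.d. arrivals. We study how far no-regret learning extends when the arrival order is instead fixed and announced.

For every order we prove a lower bound that depends on how early each type is seen, assuming either $H=S=1$, or $S\ge4$ and $H\ge4\log_2S$. A scheduler matches it up to logarithms and a factor of at most $\sqrt{HS}$.

We then consider orders that give each new type $n$ trial runs, in the limit of long runs and infinitely many types. For single-stage tasks the optimal per-task regret is $\Theta(\min\{1,\sqrt A/n\})$, so most actions need no trial run. No such square-root saving exists for states. For $H\ge(\log_2S)^2$, a task that simulates the sum-check protocol forces per-task regret $S^{-o(1)}\min\{1,S/n\}$, while $\tilde O(H^5SA/n)$ is attainable.

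## 1 Introduction

Cloud and e-commerce platforms often know their future workload before they know how to serve it. A product launch, for example, is announced in advance, although only a few trial jobs have been run. Under a reward-to-cost objective, future jobs affect present decisions. An expensive option is worth taking today only if its marginal return exceeds the ratio that the platform will eventually reach.

Xu et al. [2025] distinguish *intra-dependence* among the stages of a task from *inter-dependence* among tasks. They separate the two through a scalar price, the optimal ratio $\theta^*$. For an announced order, either kind of knowledge makes the problem easy. If the MDPs are known, the regret is zero. If $\theta^*$ is known, one standard learner per type [Zhang et al., 2024] has regret $\tilde O(\sqrt{HMSAK})$ in every order. We determine what happens when neither is known.

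**Bounds for Every Order:** Theorems 1 and 2 show that the regret is governed by the largest product of two quantities: the number of tasks already served, and the remaining uncertainty about the whole workload. The bounds agree up to logarithms and a factor $\sqrt{HS}$, for the task sizes stated in the abstract. The minimax regret ranges from about $\sqrt K$ to linear, and $K^{3/4}$ is the exact exponent for some orders.

**Single-Stage Tasks:** With infinitely many types, the platform can price its workload without learning any single type. Theorem 3 gives the exact rate, $\sqrt A/n$ after $n$ trial runs per type. Learning an individual type has rate $\sqrt{A/n}$.

**Multi-Stage Tasks:** Theorem 4 shows that intra-dependence removes this square-root saving. For polylogarithmic horizons $H\ge(\log_2S)^2$ and bounded $A\ge4$, the corresponding rate is $S/n$, up to factors $S^{o(1)}$ and $\operatorname{polylog}n$.

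## 2 Related Work

**Ratio maximization.** With known task options and i.i.d. arrivals, Neely [2021] proves that $\sqrt K$ regret is optimal. Xu et al. [2024; 2025] add bandit feedback and then multi-stage tasks. Neely [2024] adapts to changing distributions, but compares with a separate optimum on each i.i.d. block. Mannor and Shimkin [2008] show that no regret can be impossible for a ratio objective against an unpredictable opponent. Our lower bounds need no unpredictability: the order is public and the MDPs never change.

**Estimation without learning.** Moment-matching lower bounds go back to Lepski et al. [1999] and Cai and Low [2011]. For $M$ coins tossed $n$ times each, the population of biases can be estimated at the rates $1/n$ and $1/\sqrt{n\log M}$ in the respective regimes [Tian et al., 2017; Vinayak et al., 2019]. These are the closest precedents for our rates, but they involve no actions or states. Optimal values can also be cheaper to learn than policies in linear contextual bandits [Kong et al., 2020] and in optimal stopping [arXiv:2612.47818].

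**Borrowed techniques.** Our first hard MDP is that of Domingues et al. [2021]. The second uses sum-check [Lund et al., 1992] and a rank argument familiar from cubature and from Chiesa et al. [2017]. Inverse-count bonuses come from Ménard et al. [2021] and Lee and Oh [2025], and blockwise Q-learning from Zhang et al. [2020]. Following Beals et al. [2001], we extract polynomials from quantum algorithms for search [Høyer et al., 2003] and vector estimation [Jordan, 2005; van Apeldoorn, 2021]. All our schedulers are classical.

## 3 System Model

The order $\mathbf m=(m_1,\dots,m_K)$ is fixed and known. Let $N_m(k)$ count the tasks of type $m$ among the first $k$, and let $q_m=N_m(K)/K>0$. Each type is an unknown MDP with stage-dependent kernels. Every stage yields an observed, possibly random, reward in $[0,2]$ and cost in $[1,2]$. We write $d=HSA$, and $c,C$ denote positive absolute constants.

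**Convergence Gap & Regret:** Let $V_k,W_k$ be the total reward and cost of task $k$. A scheduler $\pi$ attains $\theta^\pi=\sum_k\mathbb EV_k/\sum_k\mathbb EW_k$, and $\theta^*$ is the maximum of this ratio for the given MDPs. The regret is $\mathcal R=K(\theta^*-\theta^\pi)$. The minimax regret $\mathcal R^*(\mathbf m)$ is its infimum over randomized schedulers of its supremum over MDPs.

**Prices:** At price $\theta\in[0,2]$, the *payoff* of a stage is
$$g=(\text{reward}-\theta\cdot\text{cost}+4)/(6H)\in[0,1/H].$$
We add a stage $0$ with one state, one action and no payoff, whose transition draws the initial state. Let $v_m(\theta)\in[0,1]$ be the optimal total payoff of type $m$, and let $\Phi=\sum_mq_mv_m$. Then $\Phi(\theta^*)=2/3$ and the slopes of $\Phi$ lie in $[-1/3,-1/6]$, so
$$|\theta-\theta^*|\le6|\Phi(\theta)-2/3|.\tag{1}$$

**Lemma 1.** *If task $k$ uses a policy whose payoff at price $\theta_k$ is within $\eta_k$ of optimal, then $\mathcal R\le\sum_k\mathbb E[6\eta_k+|\theta_k-\theta^*|]$.*

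*Proof.* The total cost is at least $KH$, so $\mathcal R\le H^{-1}\sum_k\mathbb E[\theta^*W_k-V_k]$. Since $\Phi(\theta^*)=2/3$, this is six times the total suboptimality at price $\theta^*$. The expected costs of two policies differ by at most $H$. Moving the price from $\theta_k$ to $\theta^*$ therefore changes their payoff difference by at most $|\theta_k-\theta^*|/6$. ∎

**Launch Orders:** A launch has $n$ trial rounds of $M$ new types, then a long run of an incumbent type $0$, and finally the bulk of the new types:
$$\mathbf m=(1,\dots,M)^n\;0^{M\Lambda}\;(1,\dots,M)^\Lambda.$$
Exponents denote repetition. The limiting minimax gap is
$$G(n)=\limsup_{M\to\infty}\ \limsup_{\Lambda\to\infty}\ \mathcal R^*(\mathbf m)/K.$$

## 4 Algorithm and Instance Design

### 4.1 Price Elimination

Our first scheduler needs only $K$ and the frequencies $q_m$. Write $x=(h,s,a)$. For the current type, $N(x)$, $\hat g$ and $\hat P$ denote visit counts, empirical payoffs and empirical kernels. Let $\ell=\ln(eMdK)$, and let $C_0,C_1$ be large constants.

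**Algorithm 1.** Start with prices $\Theta=\{0,1/K,\dots,2\}$ and intervals $I_m(\theta)=[0,1]$. On the $i$-th task of type $m$:

1. Set $\epsilon_i=\min\{1,\sqrt{d/i}\}$ and $b(x)=\min\{1,C_0\ell(1/\epsilon_i+HS)/N(x)\}$.
2. For each $\theta\in\Theta$, compute $\bar Q=\min\{1,\hat g+\hat P\bar V+b\}$ and $\bar V=\max_a\bar Q$ backward. Along the greedy policy, compute $\hat w=\min\{1,b+\hat P\hat w\}$.
3. Using the stage-$0$ values, set $\omega(\theta)=C_1(\epsilon_i+\hat w)$. Intersect $I_m(\theta)$ with $[\bar V-\omega,\bar V+\omega]$.
4. Play the greedy policy of the price with the largest $\omega$. Call this width $\omega_{m,i}$.
5. Delete every $\theta$ for which $\sum_{m'}q_{m'}I_{m'}(\theta)$ is farther than $1/K$ from $2/3$.

If $\Theta$ becomes empty, act arbitrarily.

### 4.2 Pooling Trial Runs

A real function of an MDP has *degree $n$* if it is the expectation of a bounded statistic of at most $n$ episodes. The episodes may be collected adaptively and at random, and the bound may be arbitrarily large. These functions form a vector space, since one can randomize between strategies and reweight. Degrees add under multiplication.

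A *virtual procedure of degree $n$* assigns to each MDP a distribution on a fixed finite set, with every probability of degree $n$. It need not be executable, but its expected output has degree $n$. Virtual procedures can be composed adaptively, and their degrees add, because the resulting probabilities are finite sums of products.

**Lemma 2.** *Suppose that, at every price, some function of degree $n$ is within $\epsilon$ of the optimal payoff on all MDPs. Then $G(n)\le C\epsilon$.*

*Proof.* Fix an $\epsilon$-grid of prices. Each new type draws a grid price uniformly and spends its trial runs on the corresponding statistic. Reweighted averages estimate $M^{-1}\sum_{m\ge1}v_m$ on the grid. The bias is at most $\epsilon$, and the variance tends to zero as $M\to\infty$, uniformly over MDPs.

Use the first $\lceil\sqrt\Lambda\rceil$ tasks of type $0$ to cycle through its deterministic policies. Choose the grid price $\hat\theta$ whose estimated $\Phi$ is nearest to $2/3$. By (1), $\mathbb E|\hat\theta-\theta^*|\le C\epsilon+o(1)$. Explore each new type in the same way at the start of the last block. On all other tasks, play the empirically best policy at $\hat\theta$, and apply Lemma 1. ∎

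### 4.3 Hard Instances

A *gadget* is an MDP with $\lfloor A/2\rfloor$ moves, base rewards in $\{0,1\}$, and a parameter $\xi\in[-1,1]^D$. Each episode tosses one $\pm1$ coin, with mean $\xi_j$ for an observed index $j$. Nothing else depends on $\xi$. We write the optimal base reward per stage as $\lambda(1+F(\xi))/2$, where $\lambda=\lceil H/2\rceil/H$ and $|F|\le1$.

**Lemma 3.** *Give type $m$ a gadget with parameter $\xi^m$, and let $X=\sum_mq_mF(\xi^m)$. Suppose two priors satisfy*
$$\mathbb P_0(X\le y_0-\Delta)\ge0.99,\qquad\mathbb P_1(X\ge y_0+\Delta)\ge1/3.$$
*Suppose also that, under every strategy, the two laws of the first $k$ episodes are within $0.01$ in total variation. Then $\mathcal R^*(\mathbf m)\ge ck\Delta$.*

*Proof.* Let $\theta_0=\lambda(1+y_0)/2\in[0,1]$. Offer each move in an ordinary version of cost $1$, and in a premium version of cost $2$ with extra reward $\theta_0$. A leftover action duplicates another one.

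Fix the parameters and put $y=\lambda(X-y_0)/2$. If an expected fraction $\bar z$ of all actions is premium, then
$$\theta^\pi\le\theta_0+\frac y{1+\bar z},\qquad\theta^*=\theta_0+\max\{y,y/2\}.$$
Let $z$ be the premium fraction in the first $k$ tasks. It follows that
$$\mathcal R\ge\tfrac k4\big(y^+\,\mathbb Ez+y^-\,\mathbb E(1-z)\big).$$
The two Bayes regrets thus sum to at least $\frac{k\Delta}{16}(\mathbb E_1z-\frac23+1-\mathbb E_0z-0.01)$. Finally, $|\mathbb E_1z-\mathbb E_0z|\le0.01$. ∎

## 5 Theoretical Results

For a function $\psi$, with the convention $\psi(0)=\infty$, define
$$\Psi[\psi]=\max_{k\le K}\ k\sum_mq_m\min\{1,\psi(N_m(k))\}.$$
With $L=\lceil\ln(eM)\rceil$, let
$$\psi_-(n)=\sqrt{\frac d{n\min\{n,L\}}},\qquad\psi_0(n)=\sqrt{\frac dn},\qquad\psi_+(n)=\sqrt{\frac dn}+\frac{HSd}n.$$

**Theorem 1.** *Let $A\ge4$, and let either $H=S=1$, or $S\ge4$ and $H\ge4\log_2S$. Every order satisfies*
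$$\mathcal R^*(\mathbf m)\ge c\,\Psi[\psi_-]\ge c\,\Psi[\psi_0]/\sqrt L.$$

**Theorem 2.** *For all $H,S,A$ and every order, Algorithm 1 satisfies*
$$\mathcal R\le C\ell^3\,\Psi[\psi_+]\le2C\ell^3\sqrt{HS}\,\Psi[\psi_0].$$

**Theorem 3.** *If $H=S=1$ and $A\ge4$, then $G(n)=\Theta(\min\{1,\sqrt A/n\})$.*

**Theorem 4.** *If $A\ge4$ and $H\ge(\log_2S)^2$, then, as $S\to\infty$ and uniformly in $n,H,A$,*
$$G(n)\ge S^{-o(1)}\min\{1,S/n\}.$$
*For all $H,S,A,n$, we have $G(n)\le CH^5SA\ln^4(edn)/n$.*

We use four classical facts [DeVore and Lorentz, 1993]. Norms are uniform norms.

- **Duality.** Suppose the best degree-$t$ approximation of a continuous $f$ on a box has error $E$. Then there are two distributions on the box with equal moments through degree $t$, under which the means of $f$ differ by $2E$.
- **Bernstein.** Approximating $\sqrt u$ on $[0,U]$ in degree $t$ incurs error at least $c\sqrt U/t$.
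- **A. Markov.** A degree-$t$ polynomial on $[0,U]$ satisfies $\|p'\|\le2t^2\|p\|/U$.
- **V. Markov.** The $j$-th coefficient of a degree-$n$ polynomial on $[-1,1]$ has magnitude at most $\|p\|n^j/j!$.

### 5.1 Proof of Theorem 1

We first build a gadget with $F(\xi)=\max_j\xi_j$ and $D\ge\max\{2,cd\}$. For $H=S=1$, each move tosses its own coin and earns base reward $1$ on outcome $+1$.

Otherwise, the task starts in a waiting state, which it must leave within $\lfloor H/4\rfloor$ stages. It then descends a binary tree of depth $\lfloor\log_2(S-2)\rfloor-1$. Each combination of departure time, leaf and final move has its own coin. The coin selects an absorbing good or bad state, which is reached by stage $\lfloor H/2\rfloor+1$. The good state pays $1$ in each of the last $\lceil H/2\rceil$ stages. This uses at most $S$ states.

The difficulty is that coins are chosen adaptively. The following prior reduces every adaptive experiment to one binomial observation. For $\delta\in[0,1/4]$ and $u\in[0,1]$, put $\rho=\sqrt{\delta^2+(1-\delta^2)u}$. Under $\Pi_{\delta,u}$, the $\xi_j$ are i.i.d. on $\{-\rho,\rho\}$ with mean $-\delta$.

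**Lemma 4.** *Fix $\delta$ and a strategy making $n$ tosses. There are distributions $Q_0,\dots,Q_n$, independent of $u$, such that the transcript law under $\Pi_{\delta,u}$ is*
$$\sum_{j=0}^n\binom nju^j(1-u)^{n-j}Q_j.$$

*Proof.* Condition on the strategy's random seed. Let
$$J=\begin{pmatrix}-\delta&z\\z&\delta\end{pmatrix},\qquad z^2=(1-\delta^2)u.$$
Since $J^2=\rho^2I$, we have $\mathbb E\xi_1^i=(J^i)_{11}$ for all $i$. Hence $\mathbb E(1\pm\xi_1)^i=((I\pm J)^i)_{11}$. The diagonal of $I\pm J$ is positive, and a closed walk uses an even number of off-diagonal entries. So this is a polynomial in $u$ with nonnegative coefficients and degree at most $i/2$.

A coin showing $a$ plus signs and $b$ minus signs has likelihood
$$2^{-a-b}\big((1-\delta^2)(1-u)\big)^{\min\{a,b\}}\,\mathbb E(1\pm\xi_1)^{|a-b|}.$$
A transcript's probability is the product of these likelihoods. It is therefore a nonnegative combination of terms $u^i(1-u)^{i'}$ with $i+i'\le n$. Multiplying by powers of $u+(1-u)$ gives the stated form with $Q_j\ge0$. Summing over transcripts and using linear independence of the Bernstein basis shows that each $Q_j$ has mass one. ∎

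At $u=16\delta^2/D>0$ we have $\rho^2\ge\delta^2(1+15/D)$. Each $\xi_j$ is then positive with probability $(1-\delta/\rho)/2\ge15/(4D+60)$. Since $D\ge2$,
$$\mathbb P(F=\rho)\ge1-e^{-30/68}>1/3.\tag{2}$$

**Lemma 5.** *Let $1\le t\le n$ be integers and $0<\epsilon\le\frac1{50}\min\{1,\sqrt{D/(nt)}\}$. There are two priors on $\xi$, with $|F|\le2t\epsilon$, whose means of $F$ differ by at least $c\epsilon$. The laws of any $n$ adaptive tosses are within $e^{-6t}$ in total variation, and are equal if $t=n$.*

*Proof.* Put $s=\epsilon/\sqrt D$, $U=t^2s^2\le1$ and $\delta=\epsilon/40$. The mean of $F$ under $\Pi_{\delta,u}$ is
$$f_\delta(u)=\rho\left[1-2\left(\frac{1+\delta/\rho}2\right)^D\right],\qquad\text{and}\qquad f_0(u)=(1-2^{1-D})\sqrt u.$$
For $y\in[0,1]$, convexity gives $2^{-D}\le((1+y)/2)^D\le2^{-D}+y$. Also $\sqrt u\le\rho\le\sqrt u+\delta$. Thus $f=f_\delta-f_0$ satisfies $|f|\le2\delta$.

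We have $f(0)=-\delta$. At $u_0=s^2/100=16\delta^2/D$, (2) gives $f_\delta(u_0)\ge-\rho/3$. Hence $f(u_0)-f(0)\ge\frac23\delta-\frac2{15}s$.

Let $E$ be the sum of the best degree-$t$ errors for $f_\delta$ and $f_0$ on $[0,U]$. Applying A. Markov's inequality to the difference of the approximants gives
$$\tfrac23\delta-\tfrac2{15}s\le2E+(2\delta+E)/50.$$
Bernstein's bound gives $s\le CE$, so $E\ge c\epsilon$. Apply duality to whichever function has the larger error. Mix its family $\Pi$ over each of the two resulting laws of $u$. Then $|F|\le\delta+\sqrt U\le2t\epsilon$.

By Lemma 4, the total variation is at most that between the two binomial mixtures. Expand the binomial probabilities in powers of $u$. The first $t$ moments cancel, which leaves at most
$$\frac12\sum_{i=t+1}^n\binom ni(2U)^i\le\frac12\sum_{i=t+1}^n\Big(\frac{2e}{2500}\Big)^i\le e^{-6t}.$$
The sum is empty if $t=n$. ∎

Now fix $k$ and set
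$$n_m=\max\{1,N_m(k)\},\qquad\epsilon_m=\tfrac1{50}\min\Big\{1,\sqrt{D/(n_m\min\{n_m,L\})}\Big\}.$$
Let $b_m=q_m\epsilon_m$ and $B=\sum_mb_m$. It suffices to verify Lemma 3 with $\Delta\ge cB$. Let $c_0$ be a small constant.

*Case 1: every $b_m\le c_0B$.* Apply Lemma 5 independently to each type, with $t_m=\min\{n_m,L,\lceil\ln(eB/b_m)\rceil\}$. Let $\mathbb P_1$ use the priors with the larger means.

Change the priors one type at a time, treating the other types as part of the strategy's randomness. The total variation is then at most
$$\sum_m\big[e^{-6L}+(b_m/eB)^6\big]<0.01.$$
The means of $X$ differ by at least $cB$. Under either prior,
$$\operatorname{Var}X\le4\sum_mt_m^2b_m^2\le4B^2\sup_{0<y\le c_0}y\lceil\ln(e/y)\rceil^2.$$
For small $c_0$, Chebyshev's inequality gives the required separation about the midpoint of the means.

*Case 2: some $b_m>c_0B$.* Give all other types $\xi=0$. For type $m$, take $\delta=\epsilon_m$ and compare $u=0$ with $u=16\delta^2/D$. Lemma 4 bounds the total variation by $n_mu\le16/2500$. Under the first prior, $X=-b_m$. Under the second, (2) gives $X\ge b_m$ with probability at least $1/3$. Take $y_0=0$. ∎

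### 5.2 Proof of Theorem 2

Fix a type, a task and a grid price, and write $\epsilon=\epsilon_i$. Let $V^*,Q^*$ be the optimal payoff functions, and let $\sigma^2(x)$ be the variance of $g+V^*(s')$ at $x$.

Bernstein's concentration inequality and a union bound give an event $\mathcal E$ of probability at least $1-1/K$. On $\mathcal E$, for all these choices and whenever $b(x)<1$,
$$|\hat g+\hat PV^*-Q^*|\le\epsilon\sigma^2+\frac b2,\qquad|(\hat P-P)Y|\le\frac{P|Y|}{2H}+\frac b2\quad\text{for all }|Y|\le1.\tag{3}$$
The second bound follows by summing $|\hat P(s')-P(s')|\le P(s')/(2H)+CH\ell/N$ over $s'$.

Under any policy, the accumulated payoff plus $V^*(s_h)$ is a supermartingale $Z_h\in[0,1]$. Its conditional variances satisfy
$$\sigma^2\le\mathbb E_hZ_{h+1}^2-Z_h^2+2(Z_h-\mathbb E_hZ_{h+1}).$$
Thus $\mathbb E\sum_h\sigma^2\le3$ from every state.

**The intervals are valid on $\mathcal E$.** Let $U=(V^*-\bar V)^+$. At an optimal action, either $\bar Q=1$ and $U=0$, or (3) gives $U\le\epsilon\sigma^2+(1+\frac1{2H})PU$. Hence $U\le9\epsilon$.

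For the greedy policy $\pi$, let $Y=(\bar V-V^\pi)^+$, so that $|\bar V-V^*|\le Y+9\epsilon$. We have
$$\bar V-V^\pi\le b+(\hat g+\hat PV^*-Q^*)+(\hat P-P)(\bar V-V^*)+P(\bar V-V^\pi).$$
By (3),
$$Y\le\min\Big\{1,\ 2b+\epsilon\sigma^2+\tfrac{9\epsilon}{2H}+\big(1+\tfrac1{2H}\big)PY\Big\}.$$
Define $w=\min\{1,b+Pw\}$ along $\pi$. Backward induction gives $Y\le C(\epsilon+w)$. The second part of (3) also yields
$$\hat w\le2b+(1+1/H)P\hat w,\qquad w\le2b+(1+1/H)\hat Pw.$$
Both quantities are at most $1$, so induction gives $\hat w\le Cw$ and $w\le C\hat w$. Consequently, at stage $0$ both $V^*$ and $V^\pi$ lie within $\omega$ of $\bar V$.

**The widths shrink.** The value $w$ is at most the expected sum of bonuses in the episode. Summing $1/N$ over the visits to at most $2d$ triples gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{i\le n}\omega_{m,i}\Big]\le C\sum_{i\le n}\epsilon_i+C\ell^2d(1/\epsilon_n+HS)\le C\ell^2n\psi_+(n).\tag{4}$$

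On $\mathcal E$, the grid price nearest to $\theta^*$ survives. The algorithm always plays the widest surviving price. So after task $k$, every survivor has $|I_m(\theta)|\le\min\{1,2\min_{i\le N_m(k)}\omega_{m,i}\}$. By (1) and (4),
$$\mathbb E\big[\mathbf 1_{\mathcal E}|\theta_{k+1}-\theta^*|\big]\le6/K+C\ell^2\Psi[\psi_+]/k.$$
Also $\eta_k\le\min\{1,2\omega_{m,i}\}$ on $\mathcal E$. By (4), these terms total at most $C\ell^2\Psi[\psi_+]$ in expectation. The complement of $\mathcal E$ contributes $O(1)$, and $\Psi[\psi_+]\ge1$. Lemma 1 proves the first inequality. The second follows from $\min\{1,HSa^2\}\le\sqrt{HS}\min\{1,a\}$. ∎

### 5.3 Proof of Theorem 3

The lower bound is Theorem 1 at the end of the incumbent's run, with $M$ so large that $L\ge n$. For the upper bound we construct the function required by Lemma 2.

**Lemma 6.** *Let $X\in[0,1]^D$, with $\|X\|_1\le1$, be a statistic of one episode, and let $p=\mathbb EX$. For $\delta,\beta\in(0,1]$, a virtual procedure of degree $O(\delta^{-1}\ln(2D/\beta))$ outputs $\hat p$ with $\|\hat p-p\|_\infty\le\delta$, except with probability $\beta$.*

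*Proof.* Let $J=\lceil C/\delta\rceil$ and $\Omega=\{0,\dots,J-1\}^D$. A rescaled Taylor polynomial $T$ of degree $O(J)$ satisfies $|T(s)|\le1$ and $|T(s)-e^{is}|\le1/20$ on $[0,J]$. Give $y\in(2\pi/J)\Omega$ the probability
$$\Big|J^{-D}\sum_{\omega\in\Omega}e^{-i\langle\omega,y\rangle}T(\langle\omega,p\rangle)\Big|^2.$$
This is a polynomial of degree $O(J)$ in $p$. By Parseval's identity the total mass is at most one. Put the remainder at $0$.

With $e^{is}$ in place of $T$, this is a product law. A coordinate value at circular distance $s$ from $p_j$ then has mass at most $(\pi/(Js))^2$. So each coordinate is $\delta$-accurate with probability at least $0.9$.

Restoring $T$ moves the vector of amplitudes by at most $1/20$ in Euclidean norm. Each success probability therefore remains above $0.8$. Represent angles in $(-\pi,\pi]$, repeat, and take coordinatewise medians. ∎

Fix a price, and let $\mu_a$ be the mean payoff of action $a$. We first distinguish $\max_a\mu_a\le\tau$ from $\max_a\mu_a\ge\tau+\delta$.

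Put $\beta_i=2^{-i}/100$. Lemma 6 gives functions $h_{i,a}\in[0,1]$ of degree $O((i+1)/\delta)$. They are at most $\beta_i$ if $\mu_a\le\tau$, and at least $1-\beta_i$ if $\mu_a\ge\tau+\delta$. For $i\le I=\lceil\log_9A\rceil$, define
$$w_{0,a}=h_{0,a}/A,\qquad W_i=\sum_aw_{i,a},\qquad w_{i,a}=w_{i-1,a}(3-4W_{i-1})^2h_{i,a}.$$
Since $W(3-4W)^2\le1$ on $[0,1]$, every $W_i$ lies in $[0,1]$. Its degree is $O(3^i/\delta)$. Accept with probability $1-\prod_i(1-W_i)$, which has degree $O(\sqrt A/\delta)$.

If $\max_a\mu_a\le\tau$, then $W_0\le0.01$ and $W_i\le0.09W_{i-1}$. The acceptance probability is at most $0.02$. If some $\mu_a\ge\tau+\delta$, then $\sum_iW_i\ge1/8$, because otherwise
$$w_{I,a}\ge\frac{9^I}A\Big(1-\frac83\sum_iW_i-\sum_i\beta_i\Big)>\frac18.$$
The acceptance probability is then at least $1-e^{-1/8}>0.11$.

Now search for $\max_a\mu_a$, starting from $[0,1]$. While the current interval has length $\Delta>\epsilon$, run the test between its trisection points. Repeat it $O(\ln(e\Delta/\epsilon))$ times, so that the error probability is at most $(\epsilon/\Delta)^2$. Discard the left third on acceptance and the right third otherwise. Output an endpoint of the last interval.

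A first mistake at length $\Delta$ causes error at most $\Delta$. The expected error is thus at most $\epsilon+\sum_\Delta\epsilon^2/\Delta=O(\epsilon)$. The degrees sum to $O(\sqrt A/\epsilon)$. Lemma 2 and the trivial bound $G\le2$ finish the proof. ∎

### 5.4 Proof of Theorem 4

**The sum-check gadget.** Let $s=\log_2S$ be large, and let $\kappa$ be the power of two in $(\sqrt s/2,\sqrt s]$. Put
$$r=\kappa/4-1,\qquad\nu=\lfloor s/\log_2\kappa\rfloor-\kappa,\qquad t=(r+1)^\nu.$$
Then $t=S^{1-o(1)}$ and $2^\nu=S^{o(1)}$. Let $\mathbb F$ be the field with $\kappa$ elements. All Laurent polynomials below are over $\mathbb F$, with exponents in $[-r,r]$ in each variable.

The task holds a *claim* $y\in\mathbb F$, initially $0$, and runs $\nu$ rounds. In round $i$, the scheduler writes a univariate Laurent polynomial $p$ with constant coefficient $y$, one bit per stage. The task then draws $x_i$ uniformly from $\mathbb F^\times$, sets $y=p(x_i)$, and forgets $p$.

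At the final state $(x,y)$, the scheduler guesses the outcome of a coin with mean $\xi_{x,y}$. A correct guess leads to the good state of Section 5.1, and a wrong guess to the bad state.

Each stage needs at most $\kappa^{\nu+1+2r}\le S$ states. The guess occurs at stage $2r\nu\log_2\kappa+1\le\lfloor H/2\rfloor$. So this is a gadget, with
$$F(\xi)=\max_\pi\mathbb E^\pi|\xi_{x,y}|.$$

For a $\nu$-variate Laurent polynomial $w$, let $[w]$ be its constant coefficient. Let $\alpha(w)$ be the largest probability of ending with $y=w(x)$.

**Lemma 7.** *If $[w]=0$ then $\alpha(w)=1$, and otherwise $\alpha(w)\le1-2^{-\nu}$. For uniformly random $w$, its values at any set of fewer than $t$ points of $(\mathbb F^\times)^\nu$ are independent of $[w]$.*

*Proof.* After round $i$, call the claim true if it equals the constant coefficient of $w(x_1,\dots,x_i,\cdot)$. The *honest* next polynomial takes the constant coefficient in all later variables except $x_{i+1}$. Writing it keeps a true claim true.

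After a false claim, $p$ differs from the honest polynomial. They agree on at most $2r\le|\mathbb F^\times|/2$ points, so the claim stays false with probability at least $1/2$. This proves the first assertion.

For the second, it suffices to show that $[w]$ is not a linear combination of fewer than $t$ evaluations. Suppose $[w]=\sum_{x\in T}a_xw(x)$ for all $w$. Testing monomials gives
$$\sum_{x\in T}a_x\,x^{j}x^{-j'}=\mathbf 1\{j=j'\}\qquad\text{for all }j,j'\in\{0,\dots,r\}^\nu.$$
This writes the $t\times t$ identity matrix as a sum of $|T|$ matrices of rank at most one. Hence $|T|\ge t$. ∎

**Lower bound.** Let $P$ be a best degree-$n$ approximation to $F$ on the parameter cube, with error $E$. For $z\in[-1,1]$, substitute $\xi_{x,y}=z\,\mathbf 1\{w(x)=y\}$, so that $F=|z|\alpha(w)$. For uniform $w$, let
$$Q(z)=\mathbb E\big[P\mid[w]=0\big]-\mathbb E\big[P\mid[w]=1\big].$$
By Lemma 7, $\big|Q(z)-\gamma|z|\big|\le2E$ for some $\gamma\ge2^{-\nu}$. A monomial of degree $j$ reads at most $j$ values of $w$, so $z^t$ divides $Q$.

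Put $R(z)=Q(z)/z$ and $z_0=\min\{1,(t-1)/(12n)\}$. For $|z|\le z_0$, V. Markov's inequality gives
$$|R(z)|\le\|R\|\sum_{j\ge t-1}(enz_0/j)^j\le\|R\|/3.$$
So either $R=0$, or its norm is attained where $|z|>z_0$. In both cases $\|R\|\le\gamma+2E/z_0$. Evaluating at $z_0$ gives
$$\gamma-2E/z_0\le(\gamma+2E/z_0)/3.$$
Therefore $E\ge\gamma z_0/4\ge S^{-o(1)}\min\{1,S/n\}$.

Duality supplies two priors with equal moments through degree $n$, whose means of $F$ differ by $2E$. Draw the new types independently from one prior or from the other, and give the incumbent $\xi=0$.

Up to $k=M(n+\Lambda)\ge K/2$, every history has a probability of degree at most $n$ in each $\xi^m$. The two history laws are thus identical. For large $M$, Chebyshev's inequality verifies Lemma 3 with $\Delta=E/4$. Hence $G(n)\ge cE$.

**Upper bound.** Fix a price, and put $\ell=\ln(edn)$ and $n'=\lfloor cn/(H\ell)\rfloor$. We may assume $n'\ge1$, since otherwise the bound is trivial. The virtual procedure has two phases.

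*Exploration* uses $n'$ ordinary episodes. Initialize $U(x)=2H$ for all $x=(h,s,a)$, and act greedily with respect to $U$. Divide the visits to each $x$ into blocks of lengths $l_1=H$ and $l_{j+1}=\lfloor(1+1/H)l_j\rfloor$. At each visit, record the successor's current value $u=\max_aU(h+1,s',a)$, taken as $0$ after stage $H$. After an episode that completes a block of length $l$, set
$$U(x)\leftarrow\min\Big\{U(x),\ \frac{(1+1/H)\sum_{\text{block}}u+CH^2\ell}l\Big\}.$$

Let $Z_h$ be the sum over episodes of $U$ at the triple visited in stage $h$. Each triple has $O(H\ell)$ blocks. Charge every block after the first to its predecessor. Since play is greedy,
$$Z_h\le(1+1/H)^2Z_{h+1}+CH^3SA\ell^2.$$
As $U$ only decreases, its final stage-$0$ value is at most $Z_0/n'\le CH^4SA\ell^2/n'$.

Let $\mu(x)$ be the probability of visiting $x$ under the uniform mixture of the policies played, and let $N(x)$ be the final count. By Freedman's inequality, the following hold with probability at least $1-1/n'$:

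- $N(x)\le2n'\mu(x)+C\ell$ for every $x$.
- The numerator of every update exceeds the sum of the conditional means of its $u$'s by at least $1$.

By monotonicity, each final $U(x)$ is then either $2H$ or at least $1/(1+N(x))+P\max_aU$. Backward induction shows that $U$ dominates the optimal action values for the rewards $1/(1+N)$. Hence
$$\max_\pi\mathbb E^\pi\sum_h\frac1{1+n'\mu(x_h)}\le\frac{CH^4SA\ell^3}{n'}.\tag{5}$$

*Estimation* proceeds backward in $h$. Apply Lemma 6 to one episode of the mixture, with $\delta=1/n'$ and $\beta=1/(2Hn')$. For each $x$ in stage $h$, use the two coordinates
$$\tfrac13\mathbf 1\{x_h=x\},\qquad\tfrac13\mathbf 1\{x_h=x\}\big(g+\hat V(s_{h+1})\big).$$
Let $\hat Q(x)$ be the second estimate divided by the first, clipped to $[0,1]$, and zero if undefined. Let $\hat V=\max_a\hat Q$. When the estimates are accurate,
$$|\hat Q-Q^*|(x)\le\frac C{1+n'\mu(x)}+P|\hat V-V^*|.$$
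Indeed, this is trivial for $n'\mu(x)\le6$, and otherwise the ratio has error $O(1/(n'\mu(x)))$.

By (5), the stage-$0$ output has expected error $O(H^4SA\ell^3/n')$, including the failure events. The total degree is $O(Hn'\ell)$, which is at most $n$ for small $c$. Lemma 2 completes the proof. ∎

## 6 Examples

For the task sizes in Theorem 1 and $K$ large relative to $M$ and $d$, Theorems 1 and 2 give the following rates.

| Order | Minimax regret |
|---|---|
| Round robin | $\tilde\Theta(\sqrt{HMSAK})$ |
| Launch with $Mn\asymp\sqrt K$ trial tasks | $\tilde\Theta(\sqrt{HMSA}\,K^{3/4})$ |
| Two types in equal consecutive blocks | $\Theta(K)$ |

To see the effect of intra-dependence, take $A=4$, $H=\lceil(\log_2S)^2\rceil$ and $n=\lceil S^{0.9}\rceil$. Theorem 4 gives $G(n)\ge S^{-o(1)}$. A single-stage system of the same size $d$ has $G(n)=S^{-0.4+o(1)}$ by Theorem 3.

## 7 Conclusion

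Announcing the whole workload does not make no-regret scheduling possible. Types that carry much of the final load must also be seen early, and $\Psi$ measures how early. Given enough types, trial runs can be pooled at a square-root cost in the actions of a single-stage task. The cost in the states of a multi-stage task is almost linear.

Our lower bounds concern fixed orders, so they do not show that $K^{3/4}$ is optimal for i.i.d. arrivals. The $1/n$ rates are limits in $M$, and for finite $M$ Theorem 1 caps the gain from pooling at $O(\sqrt L)$. Two questions remain open: removing the term $HSd/n$ from Theorem 2, and finding the joint dependence of $G(n)$ on $S$ and $A$.
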